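\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\NP}{$\mathcal{NP}$}
\newcommand{\pms}[1]{\textsc{Planar Monotone $(2,\,3)$-Sat-$#1$}}
\newcommand{\spms}[2]{\textsc{$#1$-Separated Planar Monotone $(2,\,3)$-Sat-$#2$}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{On planar monotone satisfiability with distant 2-clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Planar monotone satisfiability with clauses of size two or three is \NP-complete even if each variable appears at most three times, but it is trivial without 2-clauses. We study how far apart the 2-clauses of hard instances can be. With at most three appearances, every instance whose 2-clauses have pairwise distance at least 31 is satisfiable, while distance 2 still gives an \NP-complete problem. If we allow a fourth appearance, or drop monotonicity, the problem is \NP-complete for every prescribed distance. Thus four is the least bound on appearances for which unsatisfiable planar monotone instances can have arbitrarily distant 2-clauses.
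\end{abstract}

\section{Introduction}

A formula in conjunctive normal form is monotone if each clause is positive (no literal is negated) or negative (all literals are negated). Satisfiability is \NP-complete for planar monotone formulae \cite{BK10}. Darmann, Döcker and Dorn \cite[Theorem 1]{DDD16} proved that this holds even if every clause has two or three distinct variables and every variable appears at most three times. They asked whether the 2-clauses can be avoided at the price of more appearances. Three appearances cannot be enough, since Tovey \cite{Tov84} showed by Hall's theorem that such formulae without 2-clauses are satisfiable. Without planarity four are enough \cite{DD16}; see \cite{DD21} for refinements. Pilz \cite{Pil19} answered the question in the negative: every planar monotone formula with three distinct variables per clause is satisfiable.

So hard instances need 2-clauses, and we ask how thinly these can be spread. Later hardness results restrict the drawing of a planar monotone formula \cite{Pil19,AAGH20,BCC23}, and Berman, Karpinski and Scott \cite{BKS07} bound the \emph{number} of exceptions to Tovey's condition. We are not aware of earlier results on the \emph{distance} between 2-clauses. The question is modelled on Havel's problem, solved by Dvořák, Král' and Thomas \cite{DKT21}, who proved that planar graphs with sufficiently distant triangles are 3-colourable.

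We write a formula as a collection $\mathcal{C}$ of clauses over a set $\mathcal{V}$ of variables. A $k$-clause is a set of $k$ literals of distinct variables, and a clause that is neither positive nor negative is mixed. The graph $G_{\mathcal{V},\mathcal{C}}$ has vertex set $\mathcal{V}\cup\mathcal{C}$ and joins each clause to its variables. A collection of clauses is called planar, connected or biconnected if the graph formed by these clauses and their variables has this property. The \emph{distance} between two variables is half their distance in $G_{\mathcal{V},\mathcal{C}}$, so distinct variables have distance 1 if they share a clause. The distance between two clauses is the least distance between a variable of the first and a variable of the second. The suffix -$s$ in the name of a problem means that each variable appears at most $s$ times.

Our main result is a lower bound on the local density of 2-clauses in unsatisfiable planar monotone formulae with at most three appearances (Theorem~\ref{thm:three}). It shows that the hardness result of Darmann, Döcker and Dorn does not extend to 2-clauses at distance 31. It does extend to distance 2 (Theorem~\ref{thm:two}), and to every distance if mixed clauses or four appearances are allowed (Theorems~\ref{thm:mixed} and~\ref{thm:four}). The last construction also shows that their question has a positive answer, with four appearances, if planarity is required only of subcollections with at most $m^{1-\varepsilon}$ of the $m$ clauses (Corollary~\ref{cor:local}).

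\section{Separated planar variants}

We first treat three appearances and then four.

\begin{definition}[\spms{d}{s}]\
\begin{itemize}
\item \textbf{Input:} A collection $\mathcal{C}$ of 2-clauses and 3-clauses over a set $\mathcal{V}$ such that:
\begin{enumerate}
\item $\mathcal{C}$ is planar and has no mixed clause.
\item No variable appears more than $s$ times.
\item Any two 2-clauses have distance at least $d$.
\end{enumerate}
\item \textbf{Question:} Does some truth assignment satisfy all clauses of $\mathcal{C}$?
\end{itemize}
\end{definition}

A collection with the third property is called \emph{$d$-separated}. For $d=0$ we obtain the problem \pms{s} of \cite{DDD16}. A collection is 2-separated exactly if no clause shares variables with two different 2-clauses.

\begin{theorem}\label{thm:three}
Let $\mathcal{I}$ be an instance of \pms{3}.
\begin{enumerate}
\item[(a)] If $\mathcal{I}$ is unsatisfiable, then for some $k\ge3$ it contains a connected collection of at most $32k$ clauses, $k$ of which are 2-clauses.
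\item[(b)] If $\mathcal{I}$ is $31$-separated, then it is satisfiable, and a satisfying assignment can be found in polynomial time.
\end{enumerate}
\end{theorem}

Tovey's argument matches each clause to a variable of its own. Such a matching need not exist here, however distant the 2-clauses are: if there are $k$ of them and every variable appears three times, there are $k/3$ more clauses than variables. We therefore use short cycles of the graph to remove more clauses than variables. If there is still no matching, we obtain a subgraph with few short cycles, and Euler's formula shows that it is rich in 2-clauses.

\begin{proof}
Steps 1--5 make no assumption on distances.

\medskip\noindent\emph{Step 1: Redundant clauses.}
Apply the following rules as long as possible, discarding variables that no longer appear.
\begin{enumerate}
\item[(i)] Delete a clause containing a literal whose negation appears nowhere.
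\item[(ii)] Delete a clause that contains all literals of another clause.
\item[(iii)] Suppose that a positive and a negative clause share two variables $x,y$. As $x$ appears at most three times, one of the two clauses contains a literal of $x$ that appears nowhere else. Delete the other clause.
\end{enumerate}
In each case a satisfying assignment of the smaller collection yields one of the larger collection. This is clear for (i) and (ii). For (iii), suppose that the deleted clause is false. Then $y$ satisfies the retained clause, and we may flip $x$.

Let $G$ be the resulting graph, with a fixed planar drawing. Each variable now appears with both signs. A variable of degree three therefore has exactly one literal that appears only once. We call the corresponding edge its \emph{minority edge}.

By (ii) and (iii), the clauses on a 4-cycle of $G$ are 3-clauses of the same sign with exactly two common variables. A variable lies on at most one 4-cycle, since it lies in at most one pair of clauses of the same sign. Two 4-cycles through the same 3-clause would share a variable. Hence the 4-cycles of $G$ are vertex-disjoint.

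\medskip\noindent\emph{Step 2: Cycles of length four.}
For each 4-cycle $x\,C\,y\,C'$, delete $C'$ and shorten $C$ to its literals of $x$ and $y$. The shortened clause implies both original clauses. The resulting graph $G_1\subseteq G$ has no cycle of length less than six. The variables of each shortened clause have degree at most two in $G_1$.

\medskip\noindent\emph{Step 3: Double hexagons.}
A \emph{double hexagon} is the union of two 6-cycles of $G_1$ that intersect exactly in the minority edge $xC$ of some variable $x$ and in the ends of this edge. It consists of $x$, the three edges at $x$, and two paths
\[
C\,a\,A\,a'\,C' \qquad\text{and}\qquad C\,b\,B\,b'\,C'',
\]
which we call its \emph{sides}. Here $C$ is a 3-clause, and $C',C''$ contain the same literal of $x$.

Choose greedily a maximal family of vertex-disjoint double hexagons. In each chosen one, give $x$ the value that satisfies $C'$ and $C''$, and delete $x$, $C'$ and $C''$. This shortens $C$ to a 2-clause. Call the resulting graph $G_2$. By disjointness, all its clauses have size two or three. A 2-clause of $G_2$ is \emph{new} if it was shortened in Step 2 or 3, and \emph{old} otherwise.

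If $G_2$ has a matching that covers all clauses, let each matched variable satisfy its clause. Undoing Steps 1--3 gives a satisfying assignment of $\mathcal{I}$, and all of this takes polynomial time. From now on assume that there is no such matching. We find the collection required in (a) and show that $\mathcal{I}$ is not 31-separated, which proves both parts.

\medskip\noindent\emph{Step 4: A minimal obstruction.}
By Hall's theorem, some set $S$ of clauses has fewer than $|S|$ neighbours in $G_2$. Take $S$ minimal under inclusion, and let $H$ be the subgraph of $G_2$ induced by $S$ and its neighbours. By minimality, $H$ is connected, it has $n=|S|-1$ variables, and each of them has degree at least two in $H$.

Let $H$ have $k$ old 2-clauses, $t$ new 2-clauses and $\ell$ variables of degree two, and let $h$ chosen double hexagons have a vertex in $H$. Counting the edges of $H$ from both sides gives $3(n+1)-k-t=3n-\ell$, that is,
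\begin{equation}\label{eq:count}
\ell-t=k-3.
\end{equation}

Call an edge of $G$ \emph{missing} if its variable belongs to $H$ but the edge does not. There are at most $\ell$ missing edges. We find missing edges in two ways.
\begin{itemize}
\item If a clause $C$ shortened in Step 2 belongs to $H$, the edges $xC'$ and $yC'$ of its 4-cycle are missing. These edges are not in $G_1$.
\item Suppose that a side $C\,a\,A\,a'\,C'$ of a chosen double hexagon meets $H$, and consider its last vertex in $H$. This is not the deleted clause $C'$. Nor is it $C$ or $A$, since the edges $Ca$ and $Aa'$ belong to $G_2$. So it is a variable, and the next edge of the side is missing. This edge is in $G_1$.
\end{itemize}
All edges found in this way are distinct. Write $t=t_2+t_3$, according to the step in which a clause was shortened. Of the $h$ double hexagons meeting $H$, exactly $t_3$ have their clause $C$ in $H$, and for these both sides meet $H$. Thus $h\ge t_3$ and $\ell\ge 2t_2+t_3+h$. It follows that $\ell-t\ge t$ and $\ell-t\ge h$. With \eqref{eq:count} we obtain
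\begin{equation}\label{eq:bounds}
k\ge3,\qquad t<k,\qquad h<k,\qquad \ell<2k.
\end{equation}

\medskip\noindent\emph{Step 5: The obstruction is small.}
We claim that
\begin{equation}\label{eq:small}
\text{fewer than $30k$ variables of $H$ lie in no old 2-clause of $H$.}
\end{equation}
The graph $H$ is connected and bipartite, has minimum degree at least two, and has no 4-cycle. Hence the boundary walk of each face $f$ is either a 6-cycle or has length $|f|\ge8$. Call $f$ \emph{hexagonal} or \emph{long}, respectively. Exactly $k+t+\ell$ vertices of $H$ have degree two and the others have degree three, so Euler's formula gives
\[
\sum_f(|f|-6)=6|V(H)|-4|E(H)|-12=2(k+t+\ell)-12<8k.
\]
We count three kinds of variables of $H$.

First, there are $\ell<2k$ variables of degree two.

Second, a long face $f$ is incident with at most $|f|/2\le2(|f|-6)$ variables. Hence fewer than $16k$ variables lie on long faces.

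Third, consider the variables of degree three whose minority edge lies on a hexagonal face that meets a chosen double hexagon. What remains of a chosen double hexagon in $G_2$ is the path $a'\,A\,a\,C\,b\,B\,b'$. The clause $C$ has no further edge in $G_2$, and each of the other six vertices has at most one. Contracting the path gives a vertex of degree at most six, so at most six faces of $G_2$ meet the path. Every face of $H$ that meets the path contains one of these, so there are at most six such faces of $H$. Moreover, a hexagonal face has at most two minority edges, since otherwise its three clauses would have pairwise opposite signs. So there are at most $12h<12k$ variables of the third kind.

To prove \eqref{eq:small}, suppose that a variable $x$ of $H$ is of none of these kinds and lies in no old 2-clause of $H$. Let $xC$ be its minority edge. The two faces at this edge are hexagonal and meet no chosen double hexagon. In particular, $C$ was not shortened in Step 3. It was not shortened in Step 2 either, because $x$ has degree three. So both $x$ and $C$ have degree three in $H$. The two faces therefore give two paths of length five from $x$ to $C$ with different first edges and different last edges. If these paths had a common inner vertex, either their initial parts or their final parts would contain a cycle of length less than six. Thus the two faces form a double hexagon disjoint from all chosen ones. This contradicts maximality and proves \eqref{eq:small}.

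In particular $n<32k$, so $|S|\le32k$. The clauses of $\mathcal{I}$ corresponding to $S$ form the collection required in (a).

\medskip\noindent\emph{Step 6: Two 2-clauses are close.}
Suppose that $\mathcal{I}$ is 31-separated. We now measure distances in $H$, where they are at least as large as in $\mathcal{I}$. Since $H$ is connected and $k\ge3$, for every old 2-clause $D$ of $H$ we can select five variables at distances $2$, $5$, $8$, $11$ and $14$ from the set of variables of $D$.

For a selected variable $v$, let $N[v]$ be the set of variables at distance at most one from $v$. The five sets belonging to $D$ lie in disjoint ranges of distances from $D$, all between 1 and 15. By separation, all $5k$ sets are therefore pairwise disjoint and contain no variable of an old 2-clause of $H$. As $H$ has no 4-cycle,
\[
|N[v]|=1+2\deg_H(v)-t(v),
\]
where $t(v)$ is the number of new 2-clauses of $H$ containing $v$. No clause of $H$ contains two selected variables. By \eqref{eq:bounds}, the sets $N[v]$ together contain at least $35k-2\ell-t>30k$ variables. This contradicts \eqref{eq:small}.
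\end{proof}

We turn to hardness. Membership in $\mathcal{NP}$ is clear for all problems that we show to be \NP-complete. Our reductions use a single operation. Let $C=A\cup B$ be a clause of size two or three, where $A$ and $B$ have size one or two and may overlap. To \emph{split} $C$ means to replace it by $A\cup\{u\}$ and $B\cup\{\bar u\}$, where $u$ is a new variable. This reverses the elimination of a variable by resolution \cite{DP60}. Gold's rule \cite{Gol78} is the case where $A$ and $B$ are the positive and negative parts of a mixed clause.

\begin{lemma}\label{lem:split}
Splitting a clause yields an equisatisfiable collection and preserves planarity and biconnectivity.
\end{lemma}

\begin{proof}
An assignment satisfies $C$ if and only if some value of $u$ extends it to satisfy both new clauses. For the graph, assume $|A|\ge|B|$ and keep the vertex $C$ for the clause containing $A$.

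If $A\ne C$, then $B\setminus A$ is a single literal. Subdivide the edge from $C$ to its variable by $u$ and the second clause. If $A$ and $B$ share a literal, also join its variable to the second clause. This edge can be drawn along the path through $C$ and $u$, since $C$ has degree three.

If $A=C$ and $|B|=1$, add a path of length three alongside an edge at $C$. If $A=B=C$, place the second clause next to $C$, with the same two neighbours, and put $u$ in the resulting face of length four.

In every case we only subdivide edges and add paths between distinct vertices, without crossings.
\end{proof}

To keep track of appearances we use \emph{marked} 2-clauses. The marked clause $\langle\alpha,\beta\rangle$ is the clause $\{\alpha,\beta\}$, with its second literal counted as two appearances. Rules for monotone clauses are stated in the positive case; the negative case is obtained by negating every literal.

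\begin{theorem}\label{thm:two}
\spms{2}{3} is \NP-complete.
\end{theorem}

\begin{proof}
We reduce from \pms{3}, which is \NP-complete \cite[Theorem 1]{DDD16}. There are three stages.

First, for each appearance of a variable $x$ in a positive clause, take new variables $y,y'$, replace this appearance by $y'$, and add $\langle x,y\rangle$ and $\langle\bar y,\bar y'\rangle$. This amounts to two splits. We call the modified input clauses the \emph{main clauses}. They have pairwise disjoint sets of variables.

Second, replace every marked clause $\langle x,y\rangle$ by
\[
\{x,y,u\},\quad\langle y,v\rangle,\quad\langle\bar v,\bar u\rangle,
\]
with new variables $u,v$. These are two splits, with intermediate clause $\{y,\bar u\}$. Then repeat this once for all resulting marked clauses. After the first round, variables from before this stage occur in marked clauses only in first position. After the second round they occur in no marked clause.

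Third, replace every marked clause $\langle x,y\rangle$ by the following nine clauses with new variables $w_1,\dots,w_8$:
\[
\begin{array}{lll}
1.\ \{x,y,w_1\} & 2.\ \{\bar w_1,\bar w_2\} & 3.\ \{y,w_2,w_3\}\\[2pt]
4.\ \{\bar w_1,\bar w_3,\bar w_4\}\quad & 5.\ \{w_2,w_4,w_5\}\quad & 6.\ \{\bar w_3,\bar w_5,\bar w_6\}\\[2pt]
7.\ \{w_4,w_6,w_7\} & 8.\ \{\bar w_5,\bar w_7,\bar w_8\} & 9.\ \{w_6,w_8\}.
\end{array}
\]
This gadget arises by splitting off clauses 1 to 8 in order. The successive remainders are
\begin{gather*}
\{y,\bar w_1\},\quad\{y,\bar w_1,w_2\},\quad\{\bar w_1,w_2,\bar w_3\},\quad\{w_2,\bar w_3,w_4\},\\
\{\bar w_3,w_4,\bar w_5\},\quad\{w_4,\bar w_5,w_6\},\quad\{\bar w_5,w_6,\bar w_7\},\quad\{w_6,w_8\}.
\end{gather*}

The final instance is monotone, and by Lemma~\ref{lem:split} it is planar and equisatisfiable with the input. After the first stage each variable is counted at most three times. Each later replacement of $\langle x,y\rangle$ uses $x$ once, $y$ twice and each new variable at most three times, so this bound is preserved.

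It remains to check that no clause shares variables with two 2-clauses. The 2-clauses of a gadget consist of variables private to it, and $w_1,w_2$ occur only in clauses 1--5, while $w_6,w_8$ occur only in clauses 6--9. By the second stage, no gadget contains a variable of a main clause. Finally, no clause contains variables of two main clauses.
\end{proof}

Monotonicity plays no role in Tovey's theorem. In Theorem~\ref{thm:three}, however, it cannot be dropped.

\begin{theorem}\label{thm:mixed}
For every $d\ge1$, satisfiability is \NP-complete for planar $d$-separated collections of 2-clauses and 3-clauses in which mixed clauses are allowed and each variable appears at most three times.
\end{theorem}

\begin{proof}
We again reduce from \pms{3}. For each appearance of a literal $\lambda$, take new variables $y_1,\dots,y_d$, replace the appearance by $y_d$, and add
\[
\langle\lambda,\bar y_1\rangle,\ \langle y_1,\bar y_2\rangle,\ \dots,\ \langle y_{d-1},\bar y_d\rangle.
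\]
The modified input clauses now have pairwise distance at least $2d$. Next, replace every marked clause $\langle\lambda_0,\lambda_1\rangle$ by the chain
\[
\{\lambda_i,\lambda_{i+1},\bar\lambda_{i+2}\}\quad(0\le i\le2d),\qquad\{\lambda_{2d+1},\lambda_{2d+2}\},
\]
where $\lambda_2,\dots,\lambda_{2d+2}$ are new variables. Both replacements are sequences of splits, so Lemma~\ref{lem:split} applies. A chain uses $\lambda_0$ once, $\lambda_1$ twice and each new variable at most three times. It does not shorten distances between existing variables. The indices within any of its clauses differ by at most two, so its final 2-clause has distance at least $d$ from every clause outside the chain.
\end{proof}

The bound on appearances in Theorem~\ref{thm:three} cannot be raised either. Darmann and Döcker \cite{DD16} begin their replacement rule $\mathcal{R}_2$ with the step
\begin{equation}\label{eq:tube}
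\{x,y\}\ \longrightarrow\ \{x,y,u\},\ \{x,y,v\},\ \{\bar u,\bar v\},
\end{equation}
where $u,v$ are new. The complete rule destroys planarity \cite{DDD16}. This step alone does not, since it consists of two splits with intermediate clause $\{x,y,\bar u\}$. We iterate it.

\begin{theorem}\label{thm:four}
For every $d$, \spms{d}{4} is \NP-complete, even for biconnected instances in which all 2-clauses are positive. For every fixed $0<\varepsilon<1$, it remains \NP-hard with $m^{1-\varepsilon}$ in place of $d$, where $m$ is the number of clauses.
\end{theorem}

\begin{proof}
Kratochvíl \cite{Kra94} proved that satisfiability is \NP-complete for collections of 3-clauses whose graph is planar and 3-connected and in which each variable appears at most four times. Take such an instance with $m_0$ clauses, and put
\[
r=\max\bigl\{d,\,(24m_0)^{\lceil1/\varepsilon\rceil}\bigr\}.
\]
Replace each mixed clause $\{a,b,\bar c\}$ by
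\begin{equation}\label{eq:mixed}
\{a,b,p\},\quad\{\bar c,\bar p,\bar w\},\quad\{\bar p,\bar z\},\quad\{z,w\},
\end{equation}
with new variables $p,w,z$. These are three splits, with intermediate clauses $\{\bar c,\bar p\}$ and $\{\bar p,w\}$. For a clause $\{\bar a,\bar b,c\}$, negate all literals.

Let $D_0$ be one of the resulting 2-clauses, with variables $x_0,y_0$. For $i=1,\dots,R$, apply \eqref{eq:tube} to $D_{i-1}$. This produces two 3-clauses, which we call \emph{layer $i$}, and a 2-clause $D_i$ on new variables $x_i,y_i$. The signs of the $D_i$ alternate, so we can choose $R\in\{r+3,r+4\}$ such that $D_R$ is positive. The $R$ layers and $D_R$ form the \emph{tube} of $D_0$. We replace every 2-clause from \eqref{eq:mixed} by its tube.

The result is monotone, and by Lemma~\ref{lem:split} it is planar, biconnected and equisatisfiable with the input. Input variables keep their numbers of appearances. The variables $p$ and $z$ appear four times and $w$ three times. In a tube, $x_i$ and $y_i$ appear three times for $1\le i<R$, and twice for $i=R$.

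The only 2-clauses are the ends $D_R$ of the tubes, and each has distance at least $R>r$ from all clauses outside its tube. Finally,
\[
m\le m_0(4r+20)\le24m_0r\le r^{1+\varepsilon}.
\]
Hence the reduction is polynomial, and $m^{1-\varepsilon}\le r$.
\end{proof}

Darmann, Döcker and Dorn also consider \textsc{Planar Monotone 3-Sat}$^*$, where each clause has exactly three literals, repetitions are allowed, and appearances are counted with multiplicity. For biconnected instances they prove hardness with exactly five appearances \cite[Theorem 4]{DDD16}. Repeating $x_R$ in the last clause of each tube gives the following.

\begin{corollary}
For every $d$, \textsc{Planar Monotone 3-Sat}$^*$ is \NP-complete for biconnected instances with at most four appearances per variable, even if the clauses with a repeated literal have pairwise distance at least $d$.
\end{corollary}

We can instead complete the last clause of a tube with a variable from the other end of the tube. This removes all 2-clauses, and small subcollections stay planar.

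\begin{corollary}\label{cor:local}
For every fixed $0<\varepsilon<1$, \textsc{Monotone 3-Sat-4}, with three distinct variables per clause, is \NP-hard for instances with $m$ clauses in which every subcollection of at most $m^{1-\varepsilon}$ clauses is planar.
\end{corollary}

\begin{proof}
In each tube from the proof of Theorem~\ref{thm:four}, choose $j\in\{1,2\}$ with $j\equiv R\pmod2$, and replace $D_R$ by $\{x_R,y_R,x_j\}$. Then $x_j$ appears four times. Adding a literal preserves satisfying assignments. Conversely, consider an assignment that satisfies the new instance. If it falsifies $D_{i-1}$, then layer $i$ forces it to falsify $D_i$. So if it falsified $D_0$, it would falsify the positive clauses $D_j$ and $D_R$, and hence $\{x_R,y_R,x_j\}$. Thus it satisfies every $D_0$, and therefore the input instance.

Now take a subcollection of at most $m^{1-\varepsilon}\le r$ clauses. In each tube it omits both clauses of some layer $i$ with $3\le i\le R$, since there are more than $r$ such layers. The added edge from the last clause to $x_j$, if present, is then a bridge in the graph of the subcollection. Deleting these bridges leaves a planar graph, so the subcollection is planar.
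\end{proof}

\section{Conclusion}

For planar monotone formulae with clauses of size two or three, requiring distant 2-clauses moves the border between trivial and \NP-complete instances to exactly four appearances: for every $d\ge31$, \spms{d}{s} has only satisfiable instances if $s\le3$ and is \NP-complete if $s\ge4$. Three appearances suffice for hardness if $d\le2$, or if mixed clauses are allowed. The bound of four in Corollary~\ref{cor:local} is also best possible, by Tovey's theorem.

We have not determined the least $d$ for which all instances of \spms{d}{3} are satisfiable. Theorems~\ref{thm:three} and~\ref{thm:two} place it between 3 and 31, and we do not expect 31 to be optimal. We also do not know whether some constant distance guarantees satisfiability for monotone instances with at most three appearances that need not be planar. Our proof uses planarity only in Step 5.

\begin{thebibliography}{AAGH20}

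\bibitem[AAGH20]{AAGH20}
P.~K. Agarwal, B.~Aronov, T.~Geft, and D.~Halperin.
On two-handed planar assembly partitioning with connectivity constraints.
arXiv:2009.12369, 2020.

\bibitem[BCC$^+$23]{BCC23}
J.~Brunner, L.~Chung, M.~Coulombe, E.~D. Demaine, T.~Gomez, and J.~Lynch.
Complexity of Solo Chess with unlimited moves.
arXiv:2302.01405, 2023, Appendix B.

\bibitem[BK10]{BK10}
M.~de Berg and A.~Khosravi.
Optimal binary space partitions in the plane.
In \emph{Proceedings of COCOON 2010}, pages 216--225. Springer, 2010.

\bibitem[BKS07]{BKS07}
P.~Berman, M.~Karpinski, and A.~D. Scott.
Computational complexity of some restricted instances of 3-SAT.
\emph{Discrete Applied Mathematics}, 155(5):649--653, 2007.

\bibitem[DD16]{DD16}
A.~Darmann and J.~Döcker.
Monotone 3-Sat-4 is NP-complete.
arXiv:1603.07881, 2016.

\bibitem[DD21]{DD21}
A.~Darmann and J.~Döcker.
On simplified NP-complete variants of Monotone 3-Sat.
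\emph{Discrete Applied Mathematics}, 292:45--58, 2021.

\bibitem[DDD16]{DDD16}
A.~Darmann, J.~Döcker, and B.~Dorn.
On planar variants of the monotone satisfiability problem with bounded variable appearances.
arXiv:1604.05588, 2016.

\bibitem[DKT21]{DKT21}
Z.~Dvořák, D.~Král', and R.~Thomas.
Three-coloring triangle-free graphs on surfaces V. Coloring planar graphs with distant anomalies.
\emph{Journal of Combinatorial Theory, Series B}, 150:244--269, 2021.

\bibitem[DP60]{DP60}
M.~Davis and H.~Putnam.
A computing procedure for quantification theory.
\emph{Journal of the ACM}, 7(3):201--215, 1960.

\bibitem[Gol78]{Gol78}
E.~M. Gold.
Complexity of automaton identification from given data.
\emph{Information and Control}, 37(3):302--320, 1978.

\bibitem[Kra94]{Kra94}
J.~Kratochvíl.
A special planar satisfiability problem and a consequence of its NP-completeness.
\emph{Discrete Applied Mathematics}, 52(3):233--252, 1994.

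\bibitem[Pil19]{Pil19}
A.~Pilz.
Planar 3-SAT with a clause/variable cycle.
\emph{Discrete Mathematics and Theoretical Computer Science}, 21(3), \#18, 2019.

\bibitem[Tov84]{Tov84}
C.~A. Tovey.
A simplified NP-complete satisfiability problem.
\emph{Discrete Applied Mathematics}, 8(1):85--89, 1984.

\end{thebibliography}
\end{document}
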